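# ENLARGED INERTIAL RANGES FOR ALTERNATED INERTIAL SINGLE PROJECTION ALGORITHMS AND THEIR SHARPNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much alternated inertia the subgradient extragradient, Tseng, and projection and contraction methods admit for pseudo-monotone Lipschitz variational inequalities in Hilbert spaces, under a weak closedness condition on the operator. For the self-adaptive algorithms of Tan, Petruşel, Qin and Yao, we prove weak convergence on an explicit larger parameter range. A planar example shows that our bound is necessary whenever the inertial parameters have a positive limit. For the subgradient extragradient method, necessity requires the step size ratio to lie in an explicit interval, which contains the classical value $1$. We then show that the bound can be exceeded in two ways: for monotone operators by the same algorithms with a small step size factor, and for pseudo-monotone operators by a new step size rule. For the classical unrelaxed methods, both results allow every inertial parameter below $\sqrt2$, and this constant is optimal. Convergence is $R$-linear under a local error bound.

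**Key Words and Phrases:** Variational inequality, alternated inertia, subgradient extragradient method, pseudo-monotone operator, sharp parameter range.

**2020 Mathematics Subject Classification:** 47J20, 47J25, 65K15.

## 1. Introduction

The purpose of this paper is to determine which inertial parameters are admissible in alternated inertial projection methods. Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $A:\mathcal H\to\mathcal H$. We consider the problem

$$\text{find }x^*\in C\text{ such that }\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C,\tag{VIP}$$

and write $S$ for its solution set.

Korpelevich's extragradient method [8] projects onto $C$ twice per iteration. One projection suffices in the projection and contraction method [6], Tseng's method [19] and the subgradient extragradient method [3]. Mu and Peng [10] proposed adding inertia at every second iteration, which keeps a subsequence Fejér monotone. For firmly nonexpansive mappings, Iutzeler and Hendrickx [7, Lemma 6] proved convergence with inertial parameters in $[0,1]$. They also observed that alternated inertia is the same as alternated relaxation.

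The device was applied to (VIP) by Shehu and Iyiola [16] and by Ogbuisi, Shehu and Yao [11]; see [14, 15] for further variants. Our starting point is the following scheme.

**Algorithm 1.1** (Tan, Petruşel, Qin and Yao [17, Algorithm 3.1]). Take $x_0,x_1\in\mathcal H$. For $n\ge1$:

**Step 1.** Put
$$w_n=x_n\ \ (n\text{ even}),\qquad w_n=x_n+\alpha_n(x_n-x_{n-1})\ \ (n\text{ odd}).\tag{1.1}$$

**Step 2.** Put $y_n=P_C(w_n-\lambda_nAw_n)$ and
$$\lambda_{n+1}=\min\left\{\frac{\mu q_n\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\ \xi_n\lambda_n+\zeta_n\right\},\tag{1.2}$$
where the quotient is $+\infty$ if $Aw_n=Ay_n$.

**Step 3.** Put $x_{n+1}=(1-\theta)w_n+\theta P_{T_n}(w_n-\beta\lambda_nAy_n)$, where
$$T_n=\{x:\langle w_n-\lambda_nAw_n-y_n,x-y_n\rangle\le0\}.$$

Theorem 3.1 of [17] gives weak convergence for pseudo-monotone, Lipschitz, sequentially weakly continuous $A$ if $\theta\in(0,1]$, $0<\beta<2/(1+\mu)$, $0\le\alpha_n\le\alpha$ and

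$$\theta(1+\alpha)<1+\tfrac12\min\{\beta(1-\mu),\,2-\beta(1+\mu)\}.\tag{1.3}$$

For $\theta=\beta=1$ this means $\alpha<(1-\mu)/2$. For Tseng's method, [11] requires $\alpha_n\le(1-\mu)^2/(1+\mu)^2$. For the projection and contraction method with contraction parameter $\gamma$, [16] requires $\alpha<(2-\gamma)/\gamma$. Boţ, Sedlmayer and Vuong [2] showed that a Tseng step can be relaxed by any factor below $2/(1+\mu)$.

These arguments make each step decrease the distance to $S$. We first find the limit of that approach and then go past it. For Algorithm 1.1 with $\theta=\beta=1$ and constant $\alpha>0$, our results read as follows. The assumptions are $S\neq\emptyset$, $A$ Lipschitz, and Conditions (C3) and (C4) below. Condition (C3) is weaker than sequential weak continuity.

1. The algorithm converges for all pseudo-monotone problems **if and only if** $\alpha\le(1-\mu)/(1+\mu)$.
2. There is a $\mu$ for which it converges for all monotone problems **if and only if** $\alpha<\sqrt2$.
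3. With a new step size rule, it converges for all pseudo-monotone problems whenever $\alpha<\sqrt2$. No step size sequence with a positive limit allows $\alpha\ge\sqrt2$.

In particular, the same algorithm has different thresholds on monotone and on pseudo-monotone problems.

For statements 2 and 3, we let the decrease in one step pay for a possible increase in the next. Related ideas underlie long-step gradient methods [1, 5]. Combettes and Madariaga [4] allow independent random relaxations $r$ with $\mathbb E\,r(2-r)\ge0$, and our Condition (C6) resembles theirs. Here, however, the relaxations are deterministic, the problem has no objective function, and the iteration map need not be nonexpansive.

Section 2 collects some tools. Section 3 contains the weak convergence theorems and Section 4 the linear rate. The examples proving sharpness are in Section 5, and Section 6 concludes.

## 2. Preliminaries

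The mapping $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in\mathcal H$. It is *pseudo-monotone* if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$. It is *$\delta$-strongly pseudo-monotone* if the last inequality holds with $\delta\|x-y\|^2$ on the right. A sequence is *Fejér monotone* if its distance to each point of $S$ is nonincreasing.

We write $N_C(y)$ for the normal cone, so that $y=P_C(x)$ if and only if $x-y\in N_C(y)$. For continuous pseudo-monotone $A$, Minty's lemma gives
$$S=\{z\in C:\langle Ax,x-z\rangle\ge0,\ \forall x\in C\}.\tag{2.1}$$
Hence $S$ is closed and convex. Throughout,
$$h(r)=r(2-r).$$

**Lemma 2.1** ([13]). *If $\lambda_n\ge0$, $\xi_n\ge1$, $\zeta_n\ge0$, $\sum(\xi_n-1+\zeta_n)<\infty$ and $\lambda_{n+1}\le\xi_n\lambda_n+\zeta_n$, then $\{\lambda_n\}$ converges.*

**Lemma 2.2** ([12]). *Let $S\ne\emptyset$. If $\lim\|z_k-x^*\|$ exists for every $x^*\in S$ and all weak sequential cluster points of $\{z_k\}$ lie in $S$, then $\{z_k\}$ converges weakly to a point of $S$.*

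**Lemma 2.3.** *For $b\in\mathbb R$ and $v,v',p\in\mathcal H$,*
$$h(b)(\|v'\|^2-\|v\|^2)\le\|p\|^2-2(2-b)\langle v'-v,\ p-bv-(v'-v)\rangle .$$

*Proof.* The right side minus the left side equals $\|p-(2-b)(v'-v)\|^2$. □

## 3. Main results

We use the following conditions.

- **(C1)** $C$ is nonempty, closed and convex, and $S\ne\emptyset$.
- **(C2)** $A$ is pseudo-monotone on $\mathcal H$ and Lipschitz on bounded sets.
- **(C3)** If $z_k\in C$, $z_k\rightharpoonup z$ and $\|Az_k\|\to0$, then $z\in S$.
- **(C4)** $\lambda_1>0$, $\mu\in(0,1)$, $1\le q_n\to1$, $\xi_n\ge1$, $\zeta_n\ge0$ and $\sum(\xi_n-1+\zeta_n)<\infty$.

Given (C2), Condition (C3) holds if $A$ is sequentially weakly continuous, and in particular if $\dim\mathcal H<\infty$. By (2.1), it also holds if $A$ is monotone.

For $w\in\mathcal H$ and $\lambda>0$, put
$$y=P_C(w-\lambda Aw),\quad e=w-y,\quad g=\lambda(Aw-Ay),\quad d=e-g,\quad s=w-\lambda Aw-y.$$
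Then $s\in N_C(y)$ and $d=\lambda Ay+s$. Let $T=\{x:\langle s,x-y\rangle\le0\}$. We fix one of three directions $u$, each with a scale $\omega>0$.

| Method | Direction | Scale |
|---|---|---|
| (SE) subgradient extragradient | $u=w-P_T(w-\beta\lambda Ay)$ | $\omega=\beta$ |
| (TS) Tseng | $u=d$ | $\omega=1$ |
| (PC) projection and contraction | $u=\gamma\langle e,d\rangle d/\Vert d\Vert^2$, and $u=0$ if $d=0$ | $\omega=\gamma$ |

For (TS) we set $\beta=1$. Define
$$D(r)=2r\langle u,e\rangle-r^2\|u\|^2.$$
A subscript $n$ indicates quantities computed from $(w_n,\lambda_n)$.

### 3.1. The first algorithm

**Algorithm 3.1.** Take $x_0,x_1\in\mathcal H$. For $n\ge1$, compute $w_n$ by (1.1), update the step size by (1.2), and put $x_{n+1}=w_n-\theta u_n$.

**Remark 3.1.** With (SE) this is Algorithm 1.1. Algorithms 3.2 and 3.3 of [17] are also covered, after replacing $(\lambda_n,\zeta_n,\mu)$ by $(\beta\lambda_n,\beta\zeta_n,\beta\mu)$. They become (SE) with ratio $1/\beta$, and (PC), respectively.

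As in [7], the iteration can be written as
$$x_{n+1}=w_n-\theta u_n,\qquad w_{n+1}=w_n-r_nu_n,\qquad r_n=\begin{cases}\theta,&n\text{ odd},\\ \theta(1+\alpha_{n+1}),&n\text{ even}.\end{cases}\tag{3.1}$$
We write $D_n=2r_n\langle u_n,e_n\rangle-r_n^2\|u_n\|^2$ and $E_n=\|e_n\|^2+\|e_{n+1}\|^2$.

For $\nu\in(0,1)$, let
$$\tau=\sqrt{1-\nu^2},\qquad t_\pm=\frac{1\pm\tau}{\nu},\qquad\beta_\pm(\nu)=\frac{1+t_\pm}{1+\nu}.$$
Since $t_-<\nu<1<t_+$, we have $\beta_-(\nu)<1<2/(1+\nu)<\beta_+(\nu)$. For (PC) put $R(\nu)=2/\gamma$. For (SE) and (TS) put

$$R(\nu)=\begin{cases}\dfrac{2-\beta(1+\tau)}{1-\beta\tau},&0<\beta<\beta_-(\nu),\\[2mm] \dfrac{2}{\beta(1+\nu)},&\beta_-(\nu)\le\beta\le\beta_+(\nu),\\[2mm] \dfrac{2-\beta(1-\tau)}{1+\beta\tau},&\beta>\beta_+(\nu).\end{cases}\tag{3.2}$$

**Lemma 3.1.** *Assume (C1), (C2) and $\|g\|\le\nu\|e\|$ with $\nu\in(0,1)$. Then:*

(i) *$\|w-ru-x^*\|^2\le\|w-x^*\|^2-D(r)$ for all $r\ge0$ and $x^*\in S$;*

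(ii) *$c_1(1-\nu)\|e\|\le\|u\|\le c_2\|e\|$, where $c_1,c_2>0$ depend only on $\omega$;*

(iii) *$D(r)\ge r(R(\nu)-r)\|u\|^2$ for $r\ge0$.*

*Moreover, $R$ is continuous.*

*Proof.* (i) In each case $u$ is a nonnegative combination of $Ay$ and $s$. For (SE), $u=\beta\lambda Ay+ts$ with $t\ge0$, and for (PC) we use $\langle e,d\rangle\ge(1-\nu)\|e\|^2$. Pseudo-monotonicity gives $\langle Ay,y-x^*\rangle\ge0$, and $\langle s,y-x^*\rangle\ge0$ because $s\in N_C(y)$. Hence $\langle u,w-x^*\rangle\ge\langle u,e\rangle$. Expanding the square proves (i).

(ii), (iii) For (PC), we have $\|u\|=\gamma\langle e,d\rangle/\|d\|$ when $e\ne0$, and $\gamma\langle u,e\rangle=\|u\|^2$. Both assertions follow.

For (SE), the point $w-u$ is a projection onto $T$, and $y\in T$. Therefore
$$\langle u-\beta\lambda Ay,u-e\rangle\le0,\qquad\langle-\beta s,u-e\rangle\le0.$$
Adding gives $\langle u-\beta d,u-e\rangle\le0$, so
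$$\langle u-\beta e,u-e\rangle\le\beta\nu\|e\|\,\|u-e\|.\tag{3.3}$$
This inequality also holds for (TS). It implies
$$\|u-e\|\le(\beta\nu+|\beta-1|)\|e\|,\qquad\beta(1-\nu)\|e\|\le(1+2\beta)\|u\|,\tag{3.4}$$
which proves (ii).

For $t>0$, insert $2\|e\|\|u-e\|\le t\|e\|^2+\|u-e\|^2/t$ in (3.3). This gives
$$\Big(1-\frac{\beta\nu}{2t}\Big)\|u\|^2+c_t\|e\|^2\le\Big(1+\beta-\frac{\beta\nu}t\Big)\langle u,e\rangle,\qquad c_t=\beta\Big(1-\frac{\nu(1+t^2)}{2t}\Big).\tag{3.5}$$
We have $c_{t_\pm}=0$ and $\nu/t_\pm=1\mp\tau$. Thus the choices $t=t_-$ and $t=t_+$ give $2\langle u,e\rangle\ge R(\nu)\|u\|^2$ in the first and third cases of (3.2).

In the second case take $t=\beta(1+\nu)-1\in[t_-,t_+]$, so that $c_t\ge0$. Substituting
$$\|e\|^2\ge\frac{2\langle u,e\rangle}{1+t}-\frac{\|u\|^2}{(1+t)^2}$$
in (3.5) and collecting terms gives $\frac t{1+t}\|u\|^2\le t\langle u,e\rangle$. This proves (iii).

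At $\beta=\beta_\pm(\nu)$ the two adjacent computations coincide, because $t=t_\pm$ and $c_t=0$. Hence the formulas in (3.2) agree there, and $R$ is continuous. □

The next lemma reduces convergence to an estimate over pairs of steps. The treatment of cluster points follows Vuong [20].

**Lemma 3.2.** *Assume (C1)–(C3). Suppose that $\{r_n\}$ is bounded, $\inf\lambda_n>0$, and that for all large $n$, (3.1) holds and $\|g_n\|\le\nu\|e_n\|$ with a fixed $\nu<1$. Suppose also that, for some $c>0$,*
$$D_n+D_{n+1}\ge cE_n\quad\text{for all large odd }n.\tag{3.6}$$
*Then $\{w_{2k+1}\}$ is eventually Fejér monotone, and $\{x_n\}$ converges weakly to a point of $S$.*

*Proof.* By Lemma 3.1(i), for large odd $n$,
$$\|w_{n+2}-x^*\|^2\le\|w_n-x^*\|^2-cE_n,\quad\forall x^*\in S.\tag{3.7}$$
Hence $\{w_{2k+1}\}$ is bounded, its distance to each $x^*\in S$ converges, and $e_n\to0$. Consequently
$$f_n:=d_n/\lambda_n\in Ay_n+N_C(y_n),\qquad f_n\to0.$$

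Let $w_n\rightharpoonup z$ along a subsequence of odd indices. Then $y_n\rightharpoonup z\in C$ along it. If $\liminf\|Ay_n\|=0$ on this subsequence, (C3) gives $z\in S$.

Otherwise fix $x\in C$ and put
$$\tilde x_n=x+\|f_n\|\,\|x-y_n\|\frac{Ay_n}{\|Ay_n\|^2}.$$
Then $\tilde x_n\to x$. Since $\langle Ay_n,x-y_n\rangle\ge\langle f_n,x-y_n\rangle$, we have $\langle Ay_n,\tilde x_n-y_n\rangle\ge0$. Pseudo-monotonicity gives $\langle A\tilde x_n,\tilde x_n-y_n\rangle\ge0$, and in the limit $\langle Ax,x-z\rangle\ge0$. By (2.1), $z\in S$.

Lemma 2.2 now applies to $\{w_{2k+1}\}$. By (3.1) and Lemma 3.1(ii),
$$\|x_{n+1}-w_n\|+\|x_{n+2}-w_n\|=O(\sqrt{E_n}),\tag{3.8}$$
so $\{x_n\}$ has the same weak limit. □

- **(C5)** $0<\theta<R(\mu)$, $\alpha_n\ge0$ and $\theta(1+\limsup\alpha_n)\le R(\mu)$.

**Theorem 3.1.** *Assume (C1)–(C5), and let $A$ be $L$-Lipschitz. Then the sequence $\{x_n\}$ of Algorithm 3.1 converges weakly to a point of $S$, and $\{w_{2k+1}\}$ is eventually Fejér monotone. If the last inequality in (C5) is strict, then $\{x_{2k}\}$ is eventually Fejér monotone as well.*

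*Proof.* As in [17, Lemma 3.1], (1.2) gives $\lambda_n\ge\min\{\lambda_1,\mu/L\}$, so $\lambda_n$ has a positive limit by Lemma 2.1. Therefore
$$\|g_n\|\le\nu_n\|e_n\|,\qquad\nu_n:=\mu q_n\lambda_n/\lambda_{n+1}\to\mu.\tag{3.9}$$
By Lemma 3.1 and (C5), there is $c>0$ such that, for large odd $n$,
$$D_n\ge c\|e_n\|^2,\qquad D_{n+1}\ge-o(1)\|e_{n+1}\|^2.$$

Since $s_n\in N_C(y_n)$, we can write
$$y_n=P_C\Big(y_n+\frac{\lambda_{n+1}}{\lambda_n}d_n-\lambda_{n+1}Ay_n\Big).$$
Comparing this with the definition of $y_{n+1}$ and using the nonexpansiveness of $P_C$, we obtain
$$\|e_{n+1}\|\le(2+\lambda_{n+1}L)\|w_{n+1}-y_n\|+\frac{\lambda_{n+1}}{\lambda_n}\|d_n\|=O(\|e_n\|),$$
because $w_{n+1}-y_n=e_n-\theta u_n$. Thus (3.6) holds and Lemma 3.2 applies.

If the inequality in (C5) is strict, then $D_n\ge0$ for all large $n$. Since $x_{2k}=w_{2k}$, the last assertion follows. □

**Remark 3.2.** Theorem 3.1 contains Theorems 3.1–3.3 of [17]. To compare (C5) with (1.3), first let $1\le\beta<2/(1+\mu)$. Then $R(\mu)$ exceeds the bound in (1.3) by
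$$\frac{(2-\beta(1+\mu))^2}{2\beta(1+\mu)}>0.$$
For $\beta<1$, monotonicity of (3.2) in $\beta$ gives $R(\mu)\ge2/(1+\mu)>(3-\mu)/2$, which again exceeds that bound.

Moreover, $R(\mu)>0$ for all $\beta<2/(1-\sqrt{1-\mu^2})$. For $\mu=0.3$, the admissible ratios thus extend from $\beta<1.54$ to about $\beta<43.4$. For (TS), the one-step estimate in Lemma 3.1 is that of [2]. For (PC), Theorem 3.1 mainly adds the endpoint to the range in [16, 17].

### 3.2. Inertia beyond the one-step bound

Put $b=\omega\theta$ and $a=\omega\theta(1+\alpha)$.

- **(C6)** $\theta>0$, $0\le\alpha_n\le\alpha$ and
$$(a-1)^2+(b-1)^2<2.\tag{3.10}$$
For (SE), assume in addition that $1\le\beta\le1+\beta\theta$.

The additional requirement holds for $\beta=1$, and for all $\beta\ge1$ when $\theta\ge1$. If $\omega=\theta=1$, then (3.10) is $\alpha<\sqrt2$.

In general, (3.10) says that $h(a)+h(b)>0$. Since $a\ge b$, it forces $0<b<2$, and hence
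$$\Delta:=h(b)+\min\{h(a),0\}\in(0,h(b)].$$

**Lemma 3.3.** *Assume (C6). There is $K>0$, depending only on the choice of direction and on $\omega,\theta,\alpha$, with the following property. Let $w'=w-\theta u$, and let primes denote quantities computed from $(w',\lambda')$. If $0<\varepsilon\le1/2$ and*
$$\|g\|\le\varepsilon\|e\|,\quad\|g'\|\le\varepsilon\|e'\|,\quad\Big|\frac\lambda{\lambda'}-1\Big|\le\varepsilon,\quad\lambda\langle Ay'-Ay,y'-y\rangle\ge-\varepsilon\|y'-y\|^2,\tag{3.11}$$
*then for every $\alpha'\in[0,\alpha]$,*
$$D(\theta)+D'(\theta(1+\alpha'))\ge\Big(\frac\Delta4-K\varepsilon\Big)(\|e\|^2+\|e'\|^2).$$

*Proof.* Let $M=\|e\|+\|e'\|$. All implied constants depend only on the parameters named in the statement.

Put $v=u/\beta$ for (SE), and $v=d$ for (TS) and (PC). Put $p=e-v$, and define $v',p'$ in the same way. These vectors are $O(M)$, and
$$v-\lambda Ay\in N_C(y),\qquad\|u-\omega v\|\le\omega\varepsilon\|e\|.\tag{3.12}$$
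For (PC), the second relation follows from $u-\gamma d=\gamma\langle g,d\rangle d/\|d\|^2$.

We claim that
$$b\langle v,p\rangle\ge\|p\|^2-O(\varepsilon M^2).\tag{3.13}$$
For (TS), (PC), and (SE) with $\beta=1$, this follows from $\|p\|\le\varepsilon\|e\|$. For (SE) with $\beta>1$, we have $u-\beta e=-\beta p$ and $u-e=(\beta-1)v-p$. Thus (3.3) gives
$$(\beta-1)\langle v,p\rangle\ge\|p\|^2-O(\varepsilon M^2).$$
Multiplying by $b/(\beta-1)\ge1$ proves (3.13). The primed versions of (3.12) and (3.13) hold too.

Let $a'=b(1+\alpha')\in[b,a]$. By (3.12),
$$D(\theta)=h(b)\|v\|^2+2b\langle v,p\rangle+O(\varepsilon M^2),$$
and the analogous formula holds for $D'(\theta(1+\alpha'))$ with $a'$ in place of $b$. Concavity of $h$ gives $h(a')\ge\Delta-h(b)$. Using (3.13) and $a'\ge b$, we obtain
$$D(\theta)+D'(\theta(1+\alpha'))\ge h(b)\|v\|^2+(\Delta-h(b))\|v'\|^2+2\|p\|^2+2\|p'\|^2-O(\varepsilon M^2).\tag{3.14}$$

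Next we compare $v'$ with $v$. Monotonicity of $N_C$ gives
$$\Big\langle\frac\lambda{\lambda'}v'-v,\ y'-y\Big\rangle\ge\lambda\langle Ay'-Ay,y'-y\rangle,\tag{3.15}$$
while
$$y'-y=e-\theta u-e'=(p-p')-bv-(v'-v)+O(\varepsilon M).$$
By (3.11), it follows that
$$\langle v'-v,\ (p-p')-bv-(v'-v)\rangle\ge-O(\varepsilon M^2).$$
Lemma 2.3, applied with $p-p'$, now yields
$$h(b)\|v\|^2-h(b)\|v'\|^2+2\|p\|^2+2\|p'\|^2\ge-O(\varepsilon M^2).\tag{3.16}$$

Subtract $1-\Delta/(2h(b))\in[\frac12,1)$ times the left side of (3.16) from the right side of (3.14). This shows that the left side of (3.14) is at least
$$\frac\Delta2(\|v\|^2+\|v'\|^2)+\frac\Delta{h(b)}(\|p\|^2+\|p'\|^2)-O(\varepsilon M^2).$$
Since $h(b)\le1$ and $\|e\|^2\le2\|v\|^2+2\|p\|^2$, the result follows. □

For monotone operators the last inequality in (3.11) is automatic, so the algorithm needs no change.

**Theorem 3.2.** *Assume (C1) and (C4), and let $A$ be monotone and Lipschitz. The sequence $\{x_n\}$ of Algorithm 3.1 converges weakly to a point of $S$ in each of the following cases.*

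(i) *Condition (C6) holds and $\mu<\mu_0:=\min\{1/2,\Delta/(8K)\}$. The number $\mu_0$ is independent of $A$ and $C$.*

(ii) *The direction is (TS), or (SE) with $\beta=1$, and $0\le\alpha_n\le\alpha$. With $R=2/(1+\mu)$, $\nu_0=\mu/(1-\mu)$ and $a=\theta(1+\alpha)$, the parameters satisfy*
$$0<\theta<R,\qquad h(\theta)>\nu_0^2,\qquad a(a-R)G^2<\theta(R-\theta),\quad\text{where }G=\frac{h(\theta)+\nu_0^2}{h(\theta)-\nu_0^2}.$$

*Proof.* In both cases (C2), (C3) and (3.9) hold, and $\lambda_n$ has a positive limit. By Lemma 3.2, it suffices to prove (3.6).

(i) For large odd $n$, (3.11) holds at the indices $n,n+1$ with $\varepsilon=\mu_0$. Lemma 3.3 gives $D_n+D_{n+1}\ge\Delta E_n/8$.

(ii) Let $n$ be odd and put $p_n=e_n-u_n$. By (3.4) and (3.9), $\|p_n\|\le(\nu_0+o(1))\|u_n\|$, and likewise at $n+1$. Here
$$y_{n+1}-y_n=(p_n-p_{n+1})-\theta u_n-(u_{n+1}-u_n)$$
holds exactly. Inequality (3.15), with $v=u$, and monotonicity of $A$ give
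$$\langle u_{n+1}-u_n,y_{n+1}-y_n\rangle\ge-o(1)(\|u_n\|+\|u_{n+1}\|)^2.$$
By Lemma 2.3,
$$h(\theta)(\|u_{n+1}\|^2-\|u_n\|^2)\le(\nu_0^2+o(1))(\|u_n\|+\|u_{n+1}\|)^2.$$
Hence $\|u_{n+1}\|\le(G+o(1))\|u_n\|$. Lemma 3.1(iii) now gives
$$D_n+D_{n+1}\ge\big[\theta(R-\theta)-\max\{0,a(a-R)\}G^2-o(1)\big]\|u_n\|^2.$$
Together with Lemma 3.1(ii), this proves (3.6). □

### 3.3. The second algorithm

For pseudo-monotone operators, rule (1.2) is not enough to pass the one-step bound; see Theorem 5.1. The rule compares $Aw_n$ with $Ay_n$, but does not detect how $A$ changes between iterations. We replace it by a test on pairs of steps. Restarting after a failed test is a familiar safeguard, used for instance in [7].

**Algorithm 3.2.** Take $w_1\in\mathcal H$ and $\sigma\in(0,\Delta/4)$. For $n=1,3,5,\dots$:

**Step 1.** Put $x_{n+1}=w_{n+1}=w_n-\theta u_n$ and $\lambda_{n+1}=\lambda_n$.

**Step 2.** Put $x_{n+2}=w_{n+1}-\theta u_{n+1}$ and $w_{n+2}=x_{n+2}+\alpha_{n+2}(x_{n+2}-x_{n+1})$.

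**Step 3.** If
$$\|g_j\|\le\mu\|e_j\|\ \ (j=n,n+1)\quad\text{and}\quad D_n+D_{n+1}\ge\sigma E_n,\tag{3.17}$$
put $\lambda_{n+2}=\xi_n\lambda_n+\zeta_n$. Otherwise replace $w_{n+2}$ by $w_n$ and put $\lambda_{n+2}=\lambda_n/2$.

Each index costs one projection onto $C$ and two evaluations of $A$, as in Algorithm 3.1. No Lipschitz constant is needed, and $\mu\in(0,1)$ is arbitrary.

**Theorem 3.3.** *Assume (C1)–(C4) and (C6). In Algorithm 3.2, the test (3.17) fails only finitely often, the whole sequence $w_1,w_3,w_5,\dots$ is Fejér monotone, and $\{x_n\}$ converges weakly to a point of $S$.*

*Proof.* Let $n$ be odd. If (3.17) holds, Lemma 3.1(i) gives (3.7) with $c=\sigma$. If it fails, then $w_{n+2}=w_n$. This proves Fejér monotonicity.

Since $\lambda_{n+2}\le\xi_n\lambda_n+\zeta_n$, the step sizes converge by Lemma 2.1. The mapping $A$ is bounded on bounded sets, so the points $y_n$ with $n$ odd are bounded. The corresponding $u_n$ are bounded too; for (SE), use $y_n\in T_n$. Thus all the points $w_n,y_n,w_{n+1},y_{n+1}$ lie in one ball. Let $L>0$ be a Lipschitz constant of $A$ on it, and put
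$$\varepsilon=\min\{\mu,\ 1/2,\ (\Delta/4-\sigma)/K\}.$$

If $\lambda_nL\le\varepsilon$, then (3.11) holds, and Lemma 3.3 shows that (3.17) is satisfied. Therefore $\lambda_n\ge\min\{\lambda_1,\varepsilon/(2L)\}$ for all $n$. A sequence with a positive limit can be halved only finitely often. After the last failure, all hypotheses of Lemma 3.2 hold. □

## 4. Linear convergence rate

We use an error bound in the spirit of Tseng [18].

- **(C7)** For each bounded set $B\subset C$, there are $K_0,\delta_0>0$ such that $\operatorname{dist}(y,S)\le K_0\|f\|$ whenever $y\in B$, $f\in Ay+N_C(y)$ and $\|f\|\le\delta_0$.

Given (C1) and (C2), this condition implies (C3), because $S$ is weakly closed. It holds for $\delta$-strongly pseudo-monotone $A$, since then
$$\delta\|y-x^*\|^2\le\langle Ay,y-x^*\rangle\le\langle f,y-x^*\rangle .$$
Because $\|y-P_C(y-Ay)\|\le\|f\|$, it also follows from the usual local error bound for the natural residual. That bound holds for solvable affine problems on finite-dimensional polyhedra [9].

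**Theorem 4.1.** *Under the hypotheses of any of Theorems 3.1–3.3, together with (C7), the sequence $\{x_n\}$ converges $R$-linearly to a point of $S$.*

*Proof.* Let $n$ be large and odd, and put $\rho_n=\operatorname{dist}(w_n,S)$. Applying (C7) to $f_n=d_n/\lambda_n$ gives
$$\rho_n\le\|e_n\|+K_0\|f_n\|\le K_1\|e_n\|,$$
where we may assume $K_1^2>c$. By (3.7),
$$\rho_{n+2}^2\le\rho_n^2-cE_n\le(1-c/K_1^2)\rho_n^2.$$
So $\rho_n$ and $E_n$ decay geometrically along odd indices.

Let $x^*$ be the weak limit. Fejér monotonicity and weak lower semicontinuity of the norm give $\|x^*-P_Sw_n\|\le\rho_n$. Hence $\|w_n-x^*\|\le2\rho_n$, and (3.8) completes the proof. □

**Remark 4.1.** Theorem 4.1 contains Theorems 4.1–4.3 of [17], and it does not require a unique solution. The proof also avoids inequality (4.5) of [17], which rests on $\|x\|^2+\|y\|^2\le\|x+y\|^2$ and is not valid for general vectors.

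## 5. Examples and sharpness

Let $\mathcal H=C=\mathbb C$ with $\langle x,x'\rangle=\operatorname{Re}(x\overline{x'})$, and let
$$Ax=-i\varphi(x)x,\qquad\varphi>0.$$
Then $S=\{0\}$. The mapping $A$ is pseudo-monotone, because $\langle Ax,x'-x\rangle$ and $\langle Ax',x'-x\rangle$ are both positive multiples of $\langle-ix,x'-x\rangle$.

Suppose that $\lambda_n\varphi(w_n)=t_n$ and $\lambda_n\varphi(y_n)=\kappa_nt_n$, with $\kappa_n=1$ in the case (PC). Then $e_n=-it_nw_n$ and $d_n=\kappa_n(1+it_n)e_n$. Hence
$$y_n=(1+it_n)w_n,\qquad w_{n+1}=(1-\tilde m_nt_n^2+i\tilde m_nt_n)w_n,\tag{5.1}$$
$$|g_n|\le(|\kappa_n-1|+\kappa_nt_n)|e_n|.\tag{5.2}$$
Here $m_n=\omega\kappa_nr_n$, and $\tilde m_n=m_n$ for (SE) and (TS), while $\tilde m_n=m_n/(1+t_n^2)$ for (PC).

### 5.1. Sharpness of Condition (C5)

**Theorem 5.1.** *Assume (C4), and let $\{\alpha_n\}$ be bounded and nonnegative, with*
$$\theta(1+\liminf\alpha_n)>R(\mu).$$
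*For (SE), assume $\beta_-(\mu)\le\beta\le\beta_+(\mu)$. Then there is a Lipschitz pseudo-monotone mapping on $C=\mathbb R^2$, with $S=\{0\}$, such that Algorithm 3.1 started at $x_0=x_1=(1,0)$ satisfies $\|x_{2k}\|\to\infty$.*

*Proof.* We prescribe the orbit first and construct $\varphi$ afterwards.

*Step 1: the orbit.* Put $\Lambda_1=\lambda_1$ and $\Lambda_{n+1}=\xi_n\Lambda_n+\zeta_n$. This sequence is nondecreasing and convergent.

We have $\omega R(\mu)=2/(1+\mu)$ for (SE) and (TS), and $\omega R(\mu)=2$ for (PC). We can therefore choose $\kappa\in[1,1+\mu)$, with $\kappa=1$ for (PC), and an even $N\ge2$ such that
$$\inf_{n\ge N,\ n\text{ even}}\omega\kappa r_n>2,\qquad\kappa-1<\mu\inf_{n\ge N}\frac{\Lambda_n}{\Lambda_{n+1}}.$$
Call the even indices $n\ge N$ *active*. For small $\varepsilon>0$, set
$$(t_n,\kappa_n)=\begin{cases}(\varepsilon,\kappa),&n\text{ active},\\(\Lambda_n\varepsilon^2,1),&\text{otherwise}.\end{cases}$$
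Define $w_n,y_n$ by (5.1), with $w_1=1$. Below, implied constants and the positive constants $c$ are independent of $n$ and $\varepsilon$.

For active $n$, the principal logarithms satisfy
$$\log\frac{y_n}{w_n}=\frac{\varepsilon^2}2+i\varepsilon+O(\varepsilon^3),\qquad\log\frac{w_{n+1}}{w_n}=\frac{m_n(m_n-2)}2\varepsilon^2+im_n\varepsilon+O(\varepsilon^3).\tag{5.3}$$
For other $n$, both logarithms have real part $O(\varepsilon^4)$ and positive imaginary part $O(\varepsilon^2)$. Thus $|w_{n+2}|\ge\exp(c\varepsilon^2)|w_n|$ for active $n$, and $|w_n|\to\infty$.

*Step 2: separation.* Call the terms $w_n,y_n$ with $n$ active *marked*. We claim that, for each small $\varepsilon$, there is $\rho\in(0,1)$ such that
$$|z'-z|\ge\rho|z|\tag{5.4}$$
whenever $z$ is marked and $z'$ is any other term of the two sequences.

Lift the arguments to $\mathbb R$ by summing the imaginary parts of the logarithms above. Since $m_n>2$ for active $n$, (5.3) shows that the lifted arguments of $z$ and $z'$ differ by at least $\varepsilon/2$, with one exception. The exception is $z=w_n$ and $z'\in\{w_j,y_j\}$, where $j<n$ and none of $j,\dots,n-1$ is active. There are three cases.

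- In the exceptional case, $n-j\le N$. Expanding the product in (5.1) gives
$$\operatorname{Re}\frac{w_n}{w_j}=1-\sum_{j\le l<n}\tilde m_lt_l^2-\sum_{j\le l<l'<n}\tilde m_l\tilde m_{l'}t_lt_{l'}+O(\varepsilon^6)\le1-c\varepsilon^4.$$
Since $\operatorname{Re}(z'/w_j)=1$ and $|w_n/w_j|=1+O(\varepsilon^4)$, we get $|z'-z|\ge c\varepsilon^4|z|$.

- If the lifted arguments differ by an amount in $[\varepsilon/2,\pi]$, then $|z'-z|\ge|z|\sin(\varepsilon/2)$.

- If they differ by more than $\pi$, at least $c/\varepsilon$ active indices lie between the two terms. By (5.3), $\big|\log|z'/z|\big|\ge c\varepsilon$, and so $|z'-z|\ge(1-\exp(-c\varepsilon))|z|$.

This proves (5.4).

*Step 3: the operator.* Fix $\varepsilon$ small enough for Steps 1 and 2, and such that
$$\kappa_n-1+\kappa_nt_n\le\mu\Lambda_n/\Lambda_{n+1}\quad\text{for all }n.\tag{5.5}$$
By (5.4), the discs $|x-z|\le\rho|z|/3$ around the marked terms are disjoint and contain no other terms. For active $n$, put $\varphi_{w_n}=\varepsilon/\Lambda_n$ and $\varphi_{y_n}=\kappa\varepsilon/\Lambda_n$. Define
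$$\varphi(x)=\varepsilon^2+\sum_{z\text{ marked}}(\varphi_z-\varepsilon^2)\max\Big\{0,\ 1-\frac{3|x-z|}{\rho|z|}\Big\}.$$

This function is positive, bounded and continuous. On the disc around $z$, we have $|x|\le4|z|/3$, and the Lipschitz constant of $\varphi$ is at most a fixed multiple of $1/|z|$. Hence $A$ has a common Lipschitz constant on all the discs. Outside them $Ax=-i\varepsilon^2x$, and each segment meets only finitely many discs. Thus $A$ is globally Lipschitz.

For every $n$, we have $\Lambda_n\varphi(w_n)=t_n$ and $\Lambda_n\varphi(y_n)=\kappa_nt_n$. If $\lambda_n=\Lambda_n$, then (5.2), (5.5) and $q_n\ge1$ show that (1.2) returns $\lambda_{n+1}=\Lambda_{n+1}$. By induction, Algorithm 3.1 generates the prescribed orbit, and $x_{2k}=w_{2k}$ diverges. □

Theorems 3.1 and 5.1 give the following characterization.

**Corollary 5.1.** *Assume (C4), $\theta>0$ and $0\le\alpha_n\to\alpha\in(0,\infty)$. For (SE), assume $\beta_-(\mu)\le\beta\le\beta_+(\mu)$. Then Algorithm 3.1 converges weakly to a solution, from all starting points and for all Lipschitz problems satisfying (C1)–(C3), if and only if*
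$$\theta(1+\alpha)\le\frac2{\beta(1+\mu)}\ \text{ for (SE) and (TS)},\qquad\theta(1+\alpha)\le\frac2\gamma\ \text{ for (PC)}.$$

### 5.2. Sharpness of inequality (3.10)

**Theorem 5.2.** *Let $Ax=-ix$ on $C=\mathbb C$. Let (3.1) hold with $w_1\ne0$, $\theta>0$, $\alpha_n\equiv\alpha\ge0$ and any positive step sizes $\lambda_n\to\lambda>0$.*

(i) *For (SE) and (TS), if $(a-1)^2+(b-1)^2\ge2$, then $|x_{2k}|\to\infty$.*

(ii) *For (PC), if $(a-1)^2+(b-1)^2>2$, the same holds for all sufficiently small $\lambda$.*

*Proof.* Here $\kappa_n=1$ and $t_n=\lambda_n$, and no multiplier in (5.1) vanishes. Put $x=\lambda^2$. It suffices to show that $\Pi:=\lim|w_{n+2}/w_n|^2>1$.

(i) By (5.1),
$$\Pi=(1-h(a)x+a^2x^2)(1-h(b)x+b^2x^2).$$
If $b\ge2$, both factors exceed $1$. Otherwise put $H=h(b)\in(0,1]$. Then $h(a)\le-H$ and $a>2$, so
$$\Pi\ge(1+Hx+4x^2)(1-Hx+b^2x^2)=1+x^2\big[4+b^2-H^2-H(4-b^2)x+4b^2x^2\big].$$
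Minimizing over $x$ shows that the bracket is at least
$$4+b^2-H^2-(2-b)^2=4b-H^2.$$
This is positive, since $H^2\le H\le2b$.

(ii) With $x'=x/(1+x)$, we have $\Pi=(1-h(a)x')(1-h(b)x')$. This exceeds $1$ for small $x'>0$, because $h(a)+h(b)<0$. □

The operator in Theorem 5.2 is monotone. Under (C4), multiplying it by a small constant makes the effective step size in (ii) as small as required. Thus, outside the closure of the region (3.10), no choice of $\mu$ makes Algorithm 3.1 converge on all monotone problems.

**Example 5.1.** For (SE) with $\theta=\beta=1$, the results give the following inertial ranges.

| Result | Operator | $\mu=0.1$ | $\mu=0.3$ |
|---|---|---|---|
| [17, Theorem 3.1] | pseudo-monotone | $\alpha<0.45$ | $\alpha<0.35$ |
| Theorem 3.1 (exact) | pseudo-monotone | $\alpha\le9/11$ | $\alpha\le7/13$ |
| Theorem 3.2(ii) | monotone | $\alpha\le1.17$ | $\alpha\le0.68$ |
| Theorem 3.3 (new rule) | pseudo-monotone | $\alpha<\sqrt2$ | $\alpha<\sqrt2$ |

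**Example 5.2.** For $\mu=0.3$, the interval $[\beta_-,\beta_+]$ is approximately $[0.887,5.779]$. Table 3 of [17] runs Algorithm 1.1 with $\mu=0.3$, $\theta=1$, $\alpha=0.2$ and $\beta=1.3$. Since $1.2>2/1.69$, Theorem 5.1 provides a planar pseudo-monotone problem on which this choice diverges. The same parameters satisfy (C6), so Algorithm 3.2 converges with them.

## 6. Conclusions

We enlarged the parameter ranges of the alternated inertial algorithms in [17] and proved that the new bound is exact in the setting of Corollary 5.1. Estimating two steps together gives the larger region (3.10), subject to the restriction on $\beta$ in (C6). Every parameter choice in this region is reached by the original algorithms on monotone problems when $\mu$ is small, and by Algorithm 3.2 on pseudo-monotone problems. Theorem 5.2 shows that the region cannot be enlarged, except possibly on its boundary for (PC).

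Three questions remain open here: the exact threshold of Algorithm 1.1 for $\beta\notin[\beta_-,\beta_+]$, the two-step range when $\beta<1$ or $\beta>1+\beta\theta$, and the exact threshold for monotone operators at a fixed $\mu$. Our results concern convergence guarantees, and we make no claim that the largest admissible inertia is the fastest in practice.
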